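# Bandwidth-Free Gradient-Enhanced $\ell_1$ Recovery of Sparse Trigonometric Polynomials: A Sharp Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when derivative data make the number of sampling points for $\ell_1$ recovery independent of the bandwidth $q$. The setting is a fixed complex trigonometric polynomial, exact data at uniformly random points, and $\ell_1$ minimization with normalized columns.

We first take frequencies $\lfloor qx_1\rfloor,\dots,\lfloor qx_s\rfloor$ with fixed, rationally independent $x_l$, and $r$ independent directional derivatives scaled by $1/q$. The number of points needed stays bounded as $q\to\infty$ if and only if every $t$-dimensional affine subspace contains at most $2t+1$ of the projections of the $x_l$ onto these directions. Otherwise it has order $\log q$. For generic $x_l$ the criterion is $s\le 2r+1$.

We then show that $O(s)$ points suffice when the normalized vectors $(1,V^Tk)$ on the support are nearly orthonormal, where $V$ is the matrix of directions. This bound is optimal in order and does not depend on the dimension or the frequency set, which may be all of $\mathbb Z^d$. With full gradients it covers random supports of size $s\le cd$ and, with weights computed from the data, every affinely independent support.

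**AMS subject classifications:** 65D15, 41A63, 42A15, 05B35

**Key words:** gradient-enhanced $\ell_1$ minimization, sparse trigonometric polynomials, dual certificates, amoebas, matroids.

## 1 Introduction

The standard bounds for recovering a sparse expansion from random samples contain the logarithm of the number $M$ of candidate terms. For the frequency cube $[-q,q]^d$, this factor has order $d\log q$. Xu and Zhou [20] proved that adding derivatives in admissible directions multiplies the coherence of the measurement matrix by a factor below one. Their estimate holds for arbitrary points, even when function values cannot separate two frequencies at all. This suggests asking whether derivatives can remove the factor $\log M$, and for which polynomials.

### 1.1 The gradient-enhanced $\ell_1$ minimization

Let
$$f(z)=\sum_{k\in T}c_ke^{ik\cdot z},\qquad T=\{k_1,\dots,k_s\}\subset\Gamma\subset\mathbb Z^d,$$
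with nonzero complex coefficients. The points $z_1,\dots,z_N$ are independent and uniform on $[-\pi,\pi)^d$, and $f$ does not depend on them.

Given directions $V=(v_1,\dots,v_r)\in\mathbb R^{d\times r}$, put
$$n=r+1,\qquad a_k=(1,V^Tk)\in\mathbb R^n,\qquad u_k=a_k/|a_k|.$$
The data at $z_j$ form the vector
$$y_j=\big(f(z_j),-iD_{v_1}f(z_j),\dots,-iD_{v_r}f(z_j)\big)=\sum_{k\in T}c_ke^{ik\cdot z_j}a_k .$$
We say that $f$ is *recovered* if $c$ is the unique solution of
$$\min\sum_{k\in\Gamma}|a_k|\,|c'_k|\quad\text{subject to}\quad \sum_{k\in\Gamma}c'_ke^{ik\cdot z_j}a_k=y_j,\quad j=1,\dots,N.\tag{1.1}$$
This is the program (1.15) of [20] after normalizing the columns, which is the form to which coherence criteria apply.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $\langle u,b\rangle=\sum_iu_ib_i$ is bilinear. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and
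$$\theta_{jl}=k_l\cdot z_j+\arg c_{k_l},\qquad \theta_j=(\theta_{j1},\dots,\theta_{js})\in\mathbb T^s .$$

### 1.2 Our contribution

We study two problems.

- **Problem 1.** Fix $V$ of rank $r\ge0$ and vectors $x_1,\dots,x_s\in(-1,1)^d$ that are linearly independent over $\mathbb Q$. Take $\Gamma=\Gamma_q=[-q,q]^d\cap\mathbb Z^d$, the frequencies $k_l=\lfloor qx_l\rfloor$, and the directions $V/q$. When does the required $N$ stay bounded as $q\to\infty$?
- **Problem 2.** When can $N$ be proportional to $s$, with no dependence on $d$ or $\Gamma$?

The scaling in Problem 1 is the weighting of [20, §2.3] with $\alpha=1/q$.

Theorem 2.1 solves Problem 1. The required $N$ is bounded exactly when
$$\#S\le 2\dim\operatorname{aff}\{V^Tx_l:l\in S\}+1\quad\text{for every nonempty }S\subset\{1,\dots,s\},\tag{1.2}$$
and otherwise it has order $\log q$. For generic $x_l$, each derivative therefore allows exactly two more frequencies.

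For Problem 2, Theorem 3.1 shows that $N\ge C(s+\log(1/\epsilon))$ gives recovery with probability $1-\epsilon$, provided the Gram matrix of $u_{k_1},\dots,u_{k_s}$ is within an absolute constant of the identity. Proposition 2.1 shows that the order $s$ is optimal and that the linear bound cannot extend to the whole range (1.2).

### 1.3 Related work

Gradient-enhanced $\ell_1$ minimization was analyzed through coherence, null space and restricted isometry estimates in [8, 15, 20]. Adcock and Sui [2] obtained a Sobolev error bound at essentially the sample complexity of function values. The block sampling theory of [1, 4] applies to gradient samples and gives support-dependent bounds. The sample bounds in these works grow with the set of candidate terms. To our knowledge, neither a bound independent of $\Gamma$ nor a criterion such as (1.2) was known for (1.1).

Degree-independent sample counts are familiar for algebraic interpolation, and Huang [10] uses derivatives in that setting. They also occur in super-resolution [5, 17], where sampling is adapted to the separation of the frequencies. Here the decoder and the uniform sampling law are prescribed. Kueng and Tropp [11] study a related factorization into sign vectors and real vectors by semidefinite programming.

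We use the amoeba dimension formula of Draisma, Eggleston, Pendavingh, Rau and Yuen [6], the Fejér kernel proof of Kronecker's theorem [3], and Wendel's sign argument [19]. Section 3 borrows the use of independent batches from golfing [7], bounded representations from [13], and the split into near and far regions from [5].

### 1.4 Organization

Sections 2 and 3 treat Problems 1 and 2. Section 4 gives examples, and Section 5 lists the limitations of the results.

## 2 Bandwidth analysis for Problem 1

### 2.1 Preliminary results

For $b_1,\dots,b_N\in\mathbb C^n$, define
$$\eta(k)=\sum_je^{ik\cdot z_j}\langle u_k,b_j\rangle,\qquad H_b(u)=\sum_j|\langle u,b_j\rangle|\quad(u\in\mathbb R^n).$$

**Lemma 2.1.** *(i) If $\Gamma$ is finite and $f$ is recovered, there are $b_j$ such that*
$$|\eta|\le1\text{ on }\Gamma,\qquad \sum_je^{i\theta_{jl}}\langle u_{k_l},b_j\rangle=1\quad(l\le s).\tag{2.1}$$

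*(ii) Let $N\ge s$ and let $\Gamma$ be arbitrary. Outside a null set of sampling points, $f$ is recovered whenever there are $b_j$ with the following properties:*

- *(A) $e^{i\theta_{jl}}\langle u_{k_l},b_j\rangle\ge0$ for all $j,l$, and for each $l$ the inequality is strict for at least two $j$;*
- *(B) $H_b\le1$ on the unit sphere, with equality exactly at the points $\pm u_{k_l}$.*

*Proof.* Part (i) is the first-order optimality condition for (1.1).

For (ii), almost surely the matrix $(e^{ik_l\cdot z_j})$ has rank $s$, and $e^{ik\cdot z_j}\ne e^{ik\cdot z_{j'}}$ for all integer $k\neq0$ and all $j\ne j'$. Properties (A) and (B) give (2.1).

Let $k\notin T$. If $u_k$ is none of the $\pm u_{k_l}$, then $|\eta(k)|\le H_b(u_k)<1$. If $u_k=\pm u_{k_l}$, then $|\eta(k)|$ is the modulus of a nontrivial convex combination of the distinct numbers $e^{i(k-k_l)\cdot z_j}$. So again $|\eta(k)|<1$.

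Every feasible $c'$ of finite cost satisfies
$$\sum_k|a_k|c'_k\eta(k)=\sum_j\langle y_j,b_j\rangle=\sum_k|a_k||c_k|.$$
Hence $c$ is a minimizer and every minimizer is supported in $T$. The rank condition gives uniqueness. ∎

We need two published results.

**Lemma 2.2** ([6, Theorem 1.3.1 and §2.2]). *Let $w_1,\dots,w_s$ be nonzero vectors in $\mathbb C^n$. On an open dense subset of $\mathbb C^n$, the differential of $b\mapsto(\log|\langle w_l,b\rangle|)_{l\le s}$ has real rank*
$$\min\sum_i\big(2\operatorname{rank}\{w_l:l\in P_i\}-1\big),$$
*where the minimum is over all partitions $\{P_i\}$ of $\{1,\dots,s\}$.*

**Lemma 2.3** (Nazarov [14]). *There is an absolute constant $C$ with the following property. If $p(t)=\sum_{\nu=1}^Jp_\nu e^{im_\nu t}$ has distinct integer frequencies and $E\subset\mathbb T$ has normalized measure $\mu>0$, then*
$$\sum_\nu|p_\nu|\le(C/\mu)^{J-1}\sup_E|p|.$$

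For the rest of this section we work in the setting of Problem 1. Constants depend only on $V$ and the $x_l$. Put
$$u(x)=\frac{(1,V^Tx)}{|(1,V^Tx)|},\qquad w_l=u(x_l).$$
Then $u_k=u(k/q)$ and $|u_{k_l}-w_l|\le C/q$. Writing $\operatorname{rk}S=\operatorname{rank}\{w_l:l\in S\}$, condition (1.2) reads $\#S\le2\operatorname{rk}S-1$.

For each nonzero $m\in\mathbb Z^s$, rational independence gives $\sum_lm_lk_l\ne0$ once $q$ is large. By Weyl's criterion,
$$\text{the law of }\theta_j\text{ converges weakly to Haar measure on }\mathbb T^s,\tag{2.2}$$
however the coefficients vary with $q$.

Fix a closed cube $Q\subset(-1,1)^d$ with all the $x_l$ in its interior. Let $t_j$ be the first coordinate of $z_j$, and let $\operatorname{Av}$ denote the average over the integers $|h|\le\sqrt q$. For $m\in\mathbb Z^N$, set $\delta(m)=|\operatorname{Av}e^{ih\,m\cdot t}|$. Orthogonality gives
$$\mathbb E\,\delta(m)\le q^{-1/4}\qquad(m\ne0).\tag{2.3}$$

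**Lemma 2.4.** *Let $M_1,\dots,M_N\ge2$ be integers, and suppose that*
$$\mathcal R:=\sum_{m\neq0,\ |m_j|\le M_j}\delta(m)\le\tfrac14 .$$
*If $q\ge q_0$ and $|\eta|\le1$ on $\Gamma_q$, then*
$$\sum_j|b_j|\le C,\qquad \sum_j\Big(1-\frac1{M_j}\Big)|\langle u(x),b_j\rangle|\le1+C(\mathcal R+q^{-1/2})\quad(x\in Q).$$
*The constants $C$ and $q_0$ do not depend on $N$ or the $M_j$.*

*Proof.* Let $\beta_j=|\beta_j|e^{i\phi_j}$ be complex numbers. Put $K(h)=\prod_jF_{M_j}(ht_j+\phi_j)$, where $F_M(t)=\sum_{|m|<M}(1-|m|/M)e^{imt}\ge0$ is the Fejér kernel. Expanding the product gives
$$\operatorname{Av}K\le1+\mathcal R,\qquad \operatorname{Re}\operatorname{Av}\big(Ke^{i(ht_j+\phi_j)}\big)\ge1-1/M_j-\mathcal R.$$
Therefore
$$\sum_j(1-1/M_j-\mathcal R)|\beta_j|\le(1+\mathcal R)\max_{|h|\le\sqrt q}\Big|\sum_j\beta_je^{iht_j}\Big|.$$

Take $\beta_j=e^{i\lfloor qx\rfloor\cdot z_j}\langle u(x),b_j\rangle$ and write $B=\sum_j|b_j|$. The frequency $k=\lfloor qx\rfloor+he_1$ lies in $\Gamma_q$, and $|u_k-u(x)|\le Cq^{-1/2}$. So the maximum is at most $1+CBq^{-1/2}$.

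Apply this at $n$ fixed points of $Q$ whose images under $u$ form a basis. Since $1-1/M_j-\mathcal R\ge1/4$, we get $B\le C(1+Bq^{-1/2})$. Thus $B\le C$ for large $q$, and the second assertion follows. ∎

### 2.2 The criterion

Let $P_q(N)$ be the probability that $f$ is recovered.

**Theorem 2.1.** *In the setting of Problem 1 there are $C,\gamma,q_0>0$ such that the following hold for all $q\ge q_0$, all $N\geq1$ and all nonzero coefficients.*

*(i) If (1.2) holds, then $P_q(N)\ge1-Ce^{-\gamma N}$. This remains true with $\Gamma=\mathbb Z^d$.*

*(ii) If (1.2) fails, then $P_q(N)\le C^Nq^{-\gamma}$.*

Part (ii) forces $N\ge c\log q$ for any fixed success probability and large $q$. This order is also sufficient. Indeed, derivatives do not increase the coherence [20], and the coherence is below $1/(2s-1)$ with probability $1-\epsilon$ once $N\ge Cs^2\log(M/\epsilon)$ [12].

*Proof of (i).* We build a real system with property (B) and perturb it to match the sampled phases.

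*Step 1: a real system.* By (1.2) for pairs, the hyperplanes $w_l^\perp$ are distinct. Let $K$ range over the open chambers into which they divide $\mathbb R^n$. Let $\sigma_K\in\{\pm1\}^s$ list the signs of the $\langle w_l,\cdot\rangle$ on $K$.

For a standard Gaussian vector $g$, put $\beta_K=\sqrt{\pi/2}\,\mathbb E[g1_K(g)]\in K$. For unit $u$,
$$\sum_K|\langle u,\beta_K\rangle|\le\sqrt{\pi/2}\,\mathbb E|\langle u,g\rangle|=1,\qquad \sum_K\sigma_{K,l}\beta_K=w_l .$$
Equality in the first relation holds exactly when $u^\perp$ meets no chamber, that is, when $u=\pm w_l$ for some $l$.

Let $\mathcal I$ be the set of pairs $\iota=(K,i)$ with $1\le i\le n$, and put $b^0_{K,i}=\beta_K/n$.

*Step 2: stability.* We claim that there is $\delta>0$ with the following property. Suppose that the complex vectors $b_\iota$ are within $\delta$ of $b_\iota^0$, that the unit vectors $w'_l$ are within $\delta$ of $w_l$, and that
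$$\nabla H_b(w'_l)=w'_l\qquad(l\le s).\tag{2.4}$$
Then $H_b\le1$ on the sphere, with equality exactly at the $\pm w_l'$.

To see this, choose small closed balls around the $w_l$ on which no $\langle u,b^0_\iota\rangle$ vanishes. On each ball $H_{b^0}$ is linear, so for small $\delta$ the Hessian of $H_b$ has norm at most $1/2$ there. Homogeneity and (2.4) give $H_b(w'_l)=1$. For unit $u$ in the ball,
$$H_b(u)\le1+\langle w'_l,u-w'_l\rangle+\tfrac14|u-w_l'|^2=1-\tfrac14|u-w'_l|^2 .$$
Outside these balls and their negatives, Step 1 and compactness give $H_b<1$ for small $\delta$. This proves the claim.

*Step 3: achieving (2.4) by rescaling.* Write each $\beta_K$ as a sum of $n$ linearly independent real vectors $b^1_{K,i}\in K$, each within $\delta/2$ of $\beta_K/n$. For positive factors $\lambda_\iota$, the vector $(\nabla H_{\lambda b}(w'_l))_l\in\mathbb R^{sn}$ is linear in $\lambda$. At $b=b^1$ and $w'=w$, this linear map is
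$$\lambda\mapsto\sum_{K,i}\lambda_{K,i}\,\sigma_K\otimes b^1_{K,i}.$$
It sends the all-ones vector to $(w_l)_l$. It is also onto: for each $l$, some two chambers differ only in the $l$-th sign, so the $\sigma_K$ span $\mathbb R^s$.

Surjectivity persists under small perturbations. Hence there are neighborhoods $U_\iota\subset\mathbb C^n$ of the $b^1_\iota$ with the following property. For large $q$ and any $b_\iota\in U_\iota$, there are $\lambda_\iota>0$ such that $\lambda b$ satisfies the hypotheses of Step 2 with $w'_l=u_{k_l}$. We may also assume that $\langle u_{k_l},\cdot\rangle$ has no zero on $U_\iota$.

*Step 4: matching the phases.* By (1.2), the rank in Lemma 2.2 equals $s$. The map $b\mapsto(-\arg\langle w_l,b\rangle)_l$ has the same rank, since its differential is obtained by multiplying the increment by $i$. It is therefore a submersion at some point of each $U_\iota$.

By the implicit function theorem with parameters, there are fixed nonempty open sets $O_\iota\subset\mathbb T^s$ such that, for large $q$,
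$$O_\iota\subset\{(-\arg\langle u_{k_l},b\rangle)_l:b\in U_\iota\}.$$

Suppose that $\theta_{j(\iota)}\in O_\iota$ for distinct indices $j(\iota)$. Choose $b_\iota\in U_\iota$ with these phases and rescale as in Step 3. Attach the resulting vectors to the points $z_{j(\iota)}$, and attach zero to all other points. Then (A) and (B) hold, and $N\ge\#\mathcal I\ge s$.

By (2.2), $\mathbb P(\theta_j\in O_\iota)\ge p$ for some fixed $p\in(0,1)$ and all large $q$. Splitting the points into $\#\mathcal I$ groups bounds the failure probability by $\#\mathcal I\,(1-p)^{\lfloor N/\#\mathcal I\rfloor}$. ∎

*Proof of (ii).* Let $S$ be a minimal set violating (1.2), and put $\rho=\operatorname{rk}S$. Minimality gives $\#S=2\rho$ and $\#S'\le2\operatorname{rk}S'$ for all $S'\subset S$. By the Rado–Horn theorem [9], the latter inequalities imply that $S$ is a union of two independent sets. These are bases of $E=\operatorname{span}\{w_l:l\in S\}$. Let $P$ be the orthogonal projection onto $E+iE$.

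Let $D(\theta)$ be the determinant of the real-linear map
$$E+iE\to\mathbb R^{S},\qquad b\mapsto\big(\operatorname{Im}e^{i\theta_l}\langle w_l,b\rangle\big)_{l\in S}.$$
This is a trigonometric polynomial with at most $J=4^\rho$ terms. It is not identically zero: take $\theta_l=0$ on one basis and $\theta_l=\pi/2$ on the other.

The map has bounded norm, so its least singular value is at least $c|D(\theta)|$. Since $|\zeta|-\operatorname{Re}\zeta\ge(\operatorname{Im}\zeta)^2/(2|\zeta|)$, we obtain
$$\sum_{l\in S}\Big(|\langle w_l,b\rangle|-\operatorname{Re}e^{i\theta_l}\langle w_l,b\rangle\Big)\ge c_0D(\theta)^2|Pb|\qquad(b\in\mathbb C^n).\tag{2.5}$$

Put $D_j=D(\theta_j)$. For large $q$, the terms of $D$ give distinct frequencies in $z_j$, and their moduli do not depend on $q$. Apply Lemma 2.3 on the circles $z+t\nu$, where $\nu\in\mathbb Z^d$ separates these frequencies. This gives $\mathbb P(|D_j|\le t)\le Ct^{1/J}$ for $t\le1$.

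Define
$$M_j=2+\Big\lfloor \frac{4\rho}{c_0D_j^2}\Big\rfloor,\qquad W=\prod_j(1+M_j^2),\qquad \mathcal R_0=\sum_{m\ne0}\frac{\delta(m)}{\prod_j(1+m_j^2)}.$$
Then $\mathcal R\le W\mathcal R_0$. By independence and (2.3),
$$\mathbb E\,W^{1/(8J)}\le C^N,\qquad \mathbb E\,\mathcal R_0\le4^Nq^{-1/4}.\tag{2.6}$$

Suppose that $f$ is recovered and that $\mathcal R\le1/4$. Take $b_j$ as in (2.1), and put $\tau=\mathcal R+q^{-1/2}$. For $l\in S$, Lemma 2.4 gives
$$\sum_j|\langle w_l,b_j\rangle|\le1+C\tau+\sum_j\frac{|Pb_j|}{M_j},\qquad \operatorname{Re}\sum_je^{i\theta_{jl}}\langle w_l,b_j\rangle\ge1-Cq^{-1/2}.$$
Subtract, sum over $l\in S$, and use (2.5) with $c_0D_j^2\ge4\rho/M_j$. The result is $\sum_j|Pb_j|/M_j\le C\tau$. The second inequality above also gives $\sum_j|Pb_j|\ge1/2$. Hence $1\le C\tau\max_jM_j$, which is trivially true as well when $\mathcal R>1/4$.

Recovery therefore implies $1\le CW^2(\mathcal R_0+q^{-1/2})$. So either $W^2>q^{1/8}$ or $\mathcal R_0+q^{-1/2}\ge q^{-1/8}/C$. Markov's inequality and (2.6) complete the proof. ∎

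**Corollary 2.1.** *For almost every $(x_1,\dots,x_s)$, the number of points needed in Problem 1 stays bounded if and only if $s\le2r+1$.*

*Proof.* Almost every tuple is rationally independent and satisfies $\operatorname{rk}S=\min(\#S,r+1)$ for all $S$. ∎

### 2.3 Lower bounds in the bounded regime

**Proposition 2.1.** *In the setting of Problem 1, fix $N$ and put $\bar P=\limsup_{q\to\infty}P_q(N)$.*

*(i) If $2N<\operatorname{rank}\{w_1,\dots,w_s\}$, then $\bar P=0$.*

*(ii) If $n\le s\le2n-1$ and any $n$ of the $w_l$ are linearly independent, then*
$$\bar P\le N\,2^{1-s}\sum_{i=0}^{2n-s-1}\binom{s-1}{i}.$$

*Proof.* Let $\mathcal A_\epsilon\subset\mathbb T^{N\times s}$ be the set of phase arrays for which there are $b_j$ with
$$\sum_j|b_j|\le C,\qquad H_b\le1+\epsilon\text{ on }u(Q),\qquad\Big|\sum_je^{i\theta_{jl}}\langle w_l,b_j\rangle-1\Big|\le\epsilon\quad(l\le s).$$
Here $C$ is the constant of Lemma 2.4. These sets are closed, and they decrease to $\mathcal A_0$ as $\epsilon\downarrow0$.

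Take all $M_j$ equal to a large constant. By (2.3), $\mathcal R\to0$ in probability. Lemmas 2.1 and 2.4 together with (2.2) show that $\bar P$ is at most the Haar measure of each $\mathcal A_\epsilon$ with $\epsilon>0$, and hence of $\mathcal A_0$.

(i) On $\mathcal A_0$, the linear functional given by $\operatorname{Re}\sum_je^{i\theta_{jl}}b_j$ has a local maximum on the sphere at $w_l$, with value $1$. So this vector equals $w_l$. All the $w_l$ thus lie in the span of the $2N$ vectors $\operatorname{Re}b_j$ and $\operatorname{Im}b_j$. Under the hypothesis of (i), $\mathcal A_0$ is empty.

(ii) On $\mathcal A_0$, equality holds in the triangle inequality. Hence some $b_j\ne0$ satisfies $e^{i\theta_{jl}}\langle w_l,b_j\rangle\ge0$ for all $l$. We compute the probability of this event for one Haar-distributed row $\theta$.

Put $e=2n-s$ and $L=\{b:\operatorname{Im}e^{i\theta_l}\langle w_l,b\rangle=0\text{ for all }l\}$. For a set $S$ of $e$ indices, add the equations $\langle w_l,b\rangle=0$, $l\in S$. This gives a square real system of order $2n$. It is nonsingular when half of the remaining $2(n-e)$ angles are $0$ and the other half are $\pi/2$. It is therefore nonsingular almost surely.

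Thus $\dim L=e$, and any $e$ of the real functionals $e^{i\theta_l}\langle w_l,\cdot\rangle$ on $L$ are independent. By Schläfli's formula (see [19]), they realize $2\sum_{i<e}\binom{s-1}i$ strict sign patterns. A nonzero vector satisfying the weak inequalities can be perturbed to satisfy them strictly.

Replacing $\theta_l$ by $\theta_l+\pi$ flips one sign and preserves both $L$ and Haar measure. So all $2^s$ patterns are equally likely to be realized. A union bound over $j$ proves (ii). ∎

## 3 Sample complexity analysis for Problem 2

In this section all constants are absolute unless indicated. Let $G=(\langle u_{k_\nu},u_{k_l}\rangle)_{\nu,l\le s}$.

**Theorem 3.1.** *There are $\delta_0,C>0$ such that the following holds for all $d$, $V$ and $\Gamma\subset\mathbb Z^d$, and all $0<\epsilon<1$. If $\|G-I\|\le\delta_0$ and*
$$N\ge C\big(s+\log(1/\epsilon)\big),$$
*then $f$ is recovered with probability at least $1-\epsilon$.*

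*The same holds for the weights $|La_k|$ and the vectors $u_k=La_k/|La_k|$, where $L$ is any fixed real matrix that is injective on $\operatorname{span}\{a_k:k\in\Gamma\}$.*

The order $s$ is optimal. Take $s\le d$, let $V$ be a large multiple of $I_d$, and choose $x_l$ near $e_l/2$. Then $\|G-I\|\le\delta_0$ for large $q$, while Proposition 2.1(i) requires $N\ge s/2$.

### 3.1 Preliminary results

For an array of phases $(\theta_{jl})$, write
$$X=(e^{i\theta_{jl}})_{j,l},\qquad R_l=(\cos(\theta_{j\nu}-\theta_{jl}))_{j,\nu}.$$
Let $\xi\in\mathbb C^s$ have independent entries uniform on the unit circle.

**Lemma 3.1.** *Let $Y$ be a Lipschitz $m_1\times m_2$ complex matrix function of independent uniform angles. Suppose that its local Lipschitz constant in the Frobenius norm is bounded by a continuous function $W$. Then, for $p\ge m_1+m_2$,*
$$\big(\mathbb E\|Y-\mathbb EY\|^p\big)^{1/p}\le C\sqrt p\,(\mathbb EW^p)^{1/p}.$$

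*Proof.* The Maurey–Pisier inequality [16] gives $\|F-\mathbb EF\|_{L_p}\le C\sqrt p\,\||\nabla F|\|_{L_p}$ for Lipschitz functions of a Gaussian vector. It transfers to uniform angles, which are Lipschitz images of Gaussians. Apply it to $F=\operatorname{Re}v^*Yv'$, with $v,v'$ in $1/4$-nets of the unit spheres. There are at most $81^{m_1+m_2}\le81^p$ such pairs. Summing the $p$-th moments gives the claim. ∎

**Lemma 3.2.** *There is $c_1\in(0,1]$ with the following property. Let $\varepsilon\in(0,1]$, and let $X$ have $m\ge C_\varepsilon s$ rows and independent uniform phases. With probability at least $1-C_\varepsilon e^{-m/C_\varepsilon}$, for all $t\in\mathbb R^s$ and all $l$,*
$$\|m^{-1}X^*X-I\|\le\varepsilon,\qquad m^{-1}\|R_lt\|_1\ge c_1|t|,\qquad m^{-1}\|Xt\|_1\le\mathbb E|\xi\cdot t|+\varepsilon|t|.$$

*Proof.* The first bound is the covariance estimate for independent isotropic subgaussian rows [18, §4.6].

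For fixed unit $t$, the variables $|(Xt)_j|$ and $|(R_lt)_j|$ are subgaussian with an absolute constant. Since $\mathbb E(R_lt)_j^2\ge1/2$, comparison with the fourth moment gives $\mathbb E|(R_lt)_j|\ge2c_1$. When the first bound holds, both empirical means are $2$-Lipschitz in $t$. Hoeffding's inequality on a net and a union bound over $l$ finish the proof. ∎

**Lemma 3.3.** *For every $A\in\mathbb R^{s\times s}$ there is $h:\mathbb T^s\to\mathbb R^s$, invariant under a common shift of all the angles, such that*
$$|h_l|\le26\|A\|,\qquad \operatorname{Lip}(h)\le32\|A\|,\qquad \mathbb E\,h_l(\theta)\cos(\theta_\nu-\theta_l)=A_{\nu l}\quad(\nu,l\le s),$$
*where $\theta$ is uniform on $\mathbb T^s$.*

*Proof.* Put $S_l=\sum_{\nu\ne l}A_{\nu l}e^{i\theta_\nu}$. The vector $(S_l)_l$ is $2\|A\|$-Lipschitz, and $\mathbb E|S_l|^2\le\|A\|^2$. Let $\Pi$ be the projection onto the disc of radius $6\|A\|$, and set
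$$h_l^A=A_{ll}+2\operatorname{Re}(e^{-i\theta_l}\Pi S_l).$$
This function is shift invariant, with $|h^A_l|\le13\|A\|$ and $\operatorname{Lip}(h^A)\le16\|A\|$.

Without $\Pi$, the required identities would hold exactly. With $\Psi_l=S_l-\Pi S_l$, averaging over $\theta_l$ shows that the error is
$$A'_{\nu l}:=A_{\nu l}-\mathbb E\,h^A_l\cos(\theta_\nu-\theta_l)=\operatorname{Re}\mathbb E\,e^{-i\theta_\nu}\Psi_l .$$
The map $\mathrm{id}-\Pi$ is $1$-Lipschitz and vanishes on the disc. For real unit $t$, the inequalities of Bessel and Poincaré on $\mathbb T^s$ therefore give
$$|A't|^2\le\operatorname{Var}\sum_lt_l\Psi_l\le8\|A\|^2\sum_lt_l^2\,\mathbb P(|S_l|\ge6\|A\|)\le\tfrac14\|A\|^2 .$$
So $\|A'\|\le\|A\|/2$. Repeat the construction with $A'$, and sum the resulting geometric series. ∎

**Lemma 3.4.** *Let $R\in\mathbb R^{m\times s}$ satisfy $\|R\|\le2\sqrt m$ and $\|Rt\|_1\ge c_1m|t|$ for all $t$. There is a map $\kappa:\mathbb R^s\to\mathbb R^m$ with*
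$$R^T\kappa(y)=my,\qquad\|\kappa(y)\|_\infty\le C|y|,\qquad\operatorname{Lip}(\kappa)\le C\sqrt m .$$

*Proof.* The function $\chi(t)=m^{-1}\sum_j\log\cosh(Rt)_j$ is strictly convex, and $\chi(t)\ge c_1|t|-1$. For $|y|\le c_1/2$, the minimizer $t(y)$ of $\chi(t)-y\cdot t$ thus satisfies $|t(y)|\le2/c_1$ and $R^T\tanh(Rt(y))=my$.

If $|t|\le2/c_1$, at most $c_1^2m/16$ coordinates of $Rt$ exceed $16/c_1^2$ in modulus. For unit $v$, these coordinates contribute at most $c_1m/2$ to $\|Rv\|_1$. The other coordinates therefore contribute at least $c_1^2m/4$ to $|Rv|^2$. Hence the Hessian of $\chi$ is bounded below by a positive constant on this ball, and $t(y)$ is $C$-Lipschitz.

Define $\kappa(y)=\tanh(Rt(y))$ for $|y|=c_1/2$, and extend it by positive homogeneity. ∎

The next lemma is deterministic. Given weights $\lambda_j>0$ with sum $1$, let $\mathbb A$ denote the weighted average over $j$. Given real numbers $h_{jl}$, put $E=(h_{jl}e^{i\theta_{jl}})$ and $Z=X+E$.

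**Lemma 3.5.** *There is $\varepsilon_0>0$ with the following property. Suppose that $\|G-I\|\le\varepsilon_0$ and that, for all real $t$ and all indices,*
$$\mathbb A|Xt|^2\le(1+\varepsilon_0)|t|^2,\quad \mathbb A|R_lt|\ge c_1|t|,\quad\mathbb A|Xt|\le\mathbb E|\xi\cdot t|+\varepsilon_0|t|,\tag{3.1}$$
$$|h_{jl}|\le\varepsilon_0,\qquad\mathbb A|Et|^2\le\varepsilon_0^2|t|^2,\tag{3.2}$$
$$\sum_j\lambda_j(1+h_{jl})\cos(\theta_{j\nu}-\theta_{jl})=G_{\nu l}.\tag{3.3}$$
*If $N\ge2$, then there are $b_j$ satisfying (A) and (B).*

*Proof.* Let $(u_l^*)$ be the basis dual to $(u_{k_l})$ in their span, and put $b_j=\lambda_j\sum_l\overline{Z_{jl}}\,u_l^*$. Property (A) is immediate.

If the projection of $u$ onto the span is $\sum_la_lu_{k_l}$, then $H_b(u)=\mathbb A|Za|$ and $a^TGa\le|u|^2$. Also $\mathbb A|Ze_l|=1$ by (3.3). It therefore suffices to prove
$$\mathbb A|Za|<\sqrt{a^TGa}\tag{3.4}$$
for real $a$ with at least two nonzero entries. After scaling, $a=e_\nu+t$ with $t_\nu=0$, $t\ne0$ and $\|t\|_\infty\le1$.

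*Case $|t|\le c_1/4$.* Put
$$p_j=1+h_{j\nu},\qquad \zeta_j=e^{-i\theta_{j\nu}}(Zt)_j,\qquad \psi_j=|p_j+\zeta_j|-p_j.$$
Squaring gives the identity
$$\psi_j=\operatorname{Re}\zeta_j+\frac{|\zeta_j|^2-\psi_j^2}{2p_j},\qquad|\psi_j|\le|\zeta_j|.\tag{3.5}$$
By (3.3), $g:=\mathbb A\operatorname{Re}\zeta=(Gt)_\nu$, so $|g|\le\varepsilon_0|t|$. By (3.1) and (3.2),
$$\mathbb A|\zeta|^2\le(1+2\varepsilon_0)^2|t|^2,\qquad\mathbb A|\operatorname{Re}\zeta|\ge(c_1-\varepsilon_0)|t|.$$

For small $\varepsilon_0$, (3.5) gives $\mathbb A|\psi|\ge(c_1-\varepsilon_0)|t|-|t|^2\ge c_1|t|/2$. Hence $\mathbb A\psi^2\ge c_1^2|t|^2/4$. Using (3.5) again,
$$\mathbb A|Za|=1+\mathbb A\psi\le1+g+\Big(\frac12-\frac{c_1^2}{16}\Big)|t|^2 .$$
The square of the right side is at most
$$1+2g+\Big(1-\frac{c_1^2}8+\big(\varepsilon_0+\tfrac{c_1}8\big)^2\Big)|t|^2 .$$
For small $\varepsilon_0$, this is less than $1+2g+(1-\varepsilon_0)|t|^2\le a^TGa$.

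*Case $|t|>c_1/4$.* Let $Y=|\xi\cdot a|/|a|$. Then $\mathbb EY^2=1$, $\mathbb EY^6\le6$, and
$$\mathbb E(Y^2-1)^2=1-\|a\|_4^4/|a|^4\ge1-|a|^{-2}\ge c_1^2/17 .$$
By the Cauchy–Schwarz inequality, the square of the left side is at most $C\,\mathbb E(Y-1)^2=2C(1-\mathbb EY)$. Thus $\mathbb EY\le1-c_2$ for an absolute $c_2>0$. For small $\varepsilon_0$,
$$\mathbb A|Za|\le(1-c_2+2\varepsilon_0)|a|<\sqrt{1-\varepsilon_0}\,|a|\le\sqrt{a^TGa}.$$
This proves (3.4). ∎

### 3.2 Proof of Theorem 3.1

Applying $L$ to the constraints does not change the feasible set. Lemma 2.1(ii) therefore holds for the weights $|La_k|$ as well, and one argument covers both assertions.

The $u_{k_l}$ are linearly independent, so the $k_l$ are affinely independent. Hence $(\theta_{jl}-\theta_{j1})_{l\ge2}$ is uniform on $\mathbb T^{s-1}$. Adding a common angle to the row $\theta_j$ can be absorbed into $b_j$. We may thus assume that all the $\theta_{jl}$ are independent and uniform.

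Let $\tau$ and $\delta_0\le\varepsilon_0$ be small absolute constants, chosen below. Split the points into batches of sizes $N_2=\lfloor\tau N\rfloor$ and $N_1=N-N_2$. Give each point of batch $i$ the weight $1/(2N_i)$, and let $X_i,E_i,Z_i$ be the corresponding blocks.

For $N\ge Cs$, both batches satisfy Lemma 3.2 with $\varepsilon=\delta_0$, except with probability $Ce^{-cN}$. This gives (3.1). Fix a second batch satisfying Lemma 3.2. All expectations below are over the first batch, without conditioning.

*The first batch gives (3.3) in expectation.* Put
$$A=2G-I-N_2^{-1}\operatorname{Re}X_2^*X_2,\qquad\|A\|\le3\delta_0 .$$
On the first batch, set $h_{jl}=h_l(\theta_j)$, with $h$ from Lemma 3.3. Then
$$\Delta=I+A-N_1^{-1}\operatorname{Re}X_1^*Z_1$$
has mean zero.

Both $X_1$ and $E_1$ have mean zero, the latter by shift invariance. They are $1$-Lipschitz and $C\delta_0$-Lipschitz, respectively. Lemma 3.1 with $p=2N_1$ gives
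$$\big\|\,\|X_1\|\,\big\|_{L_{2N_1}}\le C\sqrt{N_1},\qquad\big\|\,\|E_1\|\,\big\|_{L_{2N_1}}\le C\delta_0\sqrt{N_1}.\tag{3.6}$$
The local Lipschitz constant of $\Delta$ is therefore bounded by
$$W=C(\|X_1\|+\|E_1\|)/N_1,\qquad\|W\|_{L_{2N_1}}\le C/\sqrt{N_1}.$$

*The second batch removes the error.* Apply Lemma 3.4 to each matrix $R_l$ of the second batch, obtaining maps $\kappa_l$. On this batch, set
$$(h_{jl})_j=\kappa_l(\Delta e_l)-\mathbb E\,\kappa_l(\Delta e_l).$$
Since $\mathbb E\Delta=0$, we have $N_2^{-1}\operatorname{Re}X_2^*E_2=\Delta$. Consequently
$$\frac{\operatorname{Re}X_1^*Z_1}{2N_1}+\frac{\operatorname{Re}X_2^*Z_2}{2N_2}=G,$$
which is (3.3).

The matrix $E_2$ has mean zero and local Lipschitz constant at most $C\sqrt{N_2}\,W$. Lemma 3.1 with $p=2N_2$ gives
$$\big\|\,\|\Delta\|\,\big\|_{L_{2N_2}}\le C\sqrt\tau,\qquad\big\|\,\|E_2\|\,\big\|_{L_{2N_2}}\le C\sqrt{\tau N_2}.\tag{3.7}$$
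Moreover, $|h_{jl}|\le C(\|\Delta\|+\mathbb E\|\Delta\|)$ on the second batch, and $|h_{jl}|\le C\delta_0$ on the first.

The constants in these bounds and in (3.6)–(3.7) do not depend on $\tau$ or $\delta_0$. Choose both small enough. Markov's inequality then gives (3.2), except with probability $Ce^{-N_2}$.

Lemmas 3.5 and 2.1(ii) now show that $f$ is recovered with probability at least $1-Ce^{-cN}$. ∎

### 3.3 Two consequences

We use the following elementary fact. If a multiple of a Gram matrix is within $\delta_0/4$ of $I$, then the Gram matrix of the normalized vectors is within $\delta_0$ of $I$.

**Corollary 3.1.** *There are $c,C>0$ with the following property. Let $q\ge1$ be an integer, $\Gamma=\Gamma_q$, and $V=\alpha I_d$ with $\alpha\ge1/q$. Let $k_1,\dots,k_s$ be independent and uniform in $\Gamma_q$, with $s\le cd$. Then $N\ge C(s+\log(1/\epsilon))$ points recover $f$ with probability at least $1-\epsilon-2e^{-cd}$.*

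*Proof.* The matrix $K=(k_1,\dots,k_s)$ has independent centered entries bounded by $q$, with variance $\sigma^2\ge q^2/3$. By [18, §4.6], $\|K^TK/(d\sigma^2)-I\|\le\delta_0/8$ with probability at least $1-2e^{-cd}$.

The Gram matrix of the $a_{k_l}$ is $\mathbf 1\mathbf 1^T+\alpha^2K^TK$, and $\|\mathbf 1\mathbf 1^T\|=s\le3c\,\alpha^2\sigma^2d$. For small $c$, Theorem 3.1 applies. ∎

Xu and Zhou [20, §5] ask how the derivative data should be weighted. The next corollary gives a data-driven choice that replaces near-orthogonality by affine independence.

**Corollary 3.2.** *Let $V=I_d$, and let $f$ have affinely independent frequencies in $\mathbb Z^d$. From the first $N'=\lfloor N/2\rfloor$ points, form*
$$\Sigma=\frac1{N'}\operatorname{Re}\sum_{j\le N'}y_jy_j^* .$$
*Solve (1.1) over $\Gamma=\{k\in\mathbb Z^d:a_k\in\operatorname{range}\Sigma\}$, with weights $(a_k^T\Sigma^+a_k)^{1/2}$ in place of $|a_k|$. If $N\ge C(s+\log(1/\epsilon))$, then $f$ is recovered with probability at least $1-\epsilon$.*

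*Proof.* Let $B$ have the independent columns $|c_{k_l}|a_{k_l}$. Then $\Sigma=B\Lambda B^T$, where $\Lambda=\operatorname{Re}X^*X/N'$ is formed from the first $N'$ points. Common shifts of the rows do not change $\Lambda$, so Lemma 3.2 gives $\|\Lambda-I\|\le\delta_0/8$ with probability at least $1-\epsilon/2$.

On this event, $\operatorname{range}\Sigma=\operatorname{range}B$ and $B^T\Sigma^+B=\Lambda^{-1}$. Apply Theorem 3.1 to the remaining points, with $L=(\Sigma^+)^{1/2}$. Adding the constraints from the first $N'$ points preserves recovery. ∎

## 4 Examples

The first three examples are in the setting of Problem 1.

**Example 4.1.** Let $d=1$. With function values alone, two frequencies already need order $\log q$ points. With $f'$ as well, three frequencies need a bounded number of points, while four need order $\log q$.

**Example 4.2.** Let $d=r=2$ and $s=5$. A bounded number of points suffices exactly when no four of the $x_l$ are collinear. For $s\geq6$ it never suffices.

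**Example 4.3.** Let $r=d$ and let the $x_l$ be generic. The number of points is bounded in $q$ for all $s\le2d+1$. However, Proposition 2.1(ii) shows that this bound is exponential in $d$ once $s\ge(4/3+\varepsilon)(d+1)$, for fixed $\varepsilon>0$. At $s=2d+1$, a limiting success probability of $1/2$ requires $N\ge4^d/2$.

**Example 4.4.** For random supports in $\Gamma_q$ with $s\le cd$, Corollary 3.1 gives $O(s)$ gradient samples for every $q$. The usual bound for function values has order $s\log M$, that is, $sd\log(2q+1)$.

## 5 Conclusion

Derivative data can remove the bandwidth from the sample complexity of normalized $\ell_1$ recovery. In Problem 1 this happens exactly under (1.2), and for nearly orthonormal vectors $u_{k_l}$ the optimal count $O(s)$ is attained. Several issues remain.

- The results concern one polynomial at a time and exact data. For fixed $N$ in Problem 1, Dirichlet's approximation theorem gives an integer $h\neq0$ with $h=o(q)$ and all $e^{iht_j}\to1$. The coherence thus tends to $1$, and the coefficients cannot be stable uniformly in $q$.
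- For generic supports and full gradients, we do not locate the transition from linear to exponential sample size between $s=cd$ and $s\approx4d/3$.
- Nonconstant real-valued polynomials contain the pairs $\pm k$, and so fall outside Problem 1. We do not know the corresponding criterion.
- Only the number of sampling points is bounded here. The cost of solving (1.1) over a large or infinite $\Gamma$ is not addressed.
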